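# The Cost of a Neighborhood: Conditional Lower Bounds for Spatial Graphical Model Estimation with a Total Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of estimating a spatial Gaussian graphical model with $d$ vertices, each having $d_0$ potential neighbors, under a total cardinality constraint. The methods of Fang, Liu and Wang solve a subset selection problem at every vertex, which takes about $2^{d_0}d$ least squares fits by enumeration. Under the strong exponential time hypothesis, we prove that their optimization guarantee cannot be attained in time $(2^{d_0}d)^{1-\epsilon}$. The key step shows, under the same hypothesis, that best subset regression with $p$ predictors has no $(2-\epsilon)^p$-time algorithm, even with a polynomial approximation factor. Their statistical guarantee is cheaper. Given $n\gtrsim d_0+\log d$ Gaussian samples, we attain it with the same cardinality budget and with base $5/4+\epsilon$ in place of $2$. Under the exponential time hypothesis, it still requires time $2^{d_0/\operatorname{polylog}d_0}$.

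**Keywords:** spatial graphical models, best subset selection, strong exponential time hypothesis, fine-grained complexity, prediction risk

## 1 Introduction

We study neighborhood pursuit in a spatial graphical model. Let $\mathbb X\in\mathbb R^{n\times d}$ be a data matrix. Each vertex $j$ has a known set $\mathcal N_j$ of $d_0$ potential neighbors, with $i\in\mathcal N_j$ if and only if $j\in\mathcal N_i$. Fang, Liu and Wang (2015) estimate the graph by solving

$$
\min_{\{\boldsymbol\beta_j\}}\ \frac1d\sum_{j=1}^d\mathcal L_j(\boldsymbol\beta_j),\quad\text{subject to }\sum_{j=1}^d\|\boldsymbol\beta_j\|_0\le K, \tag{1.1}
$$

where $\mathcal L_j(\boldsymbol\beta_j)=n^{-1}\|\mathbb X_j-\mathbb X_{\mathcal N_j}\boldsymbol\beta_j\|_2^2$ in the Gaussian case.

### 1.1 Motivating Questions

They give two guarantees for their dual method, SPICA. The *optimization guarantee* (their Theorem 4.1) is a feasible point with

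$$
\frac1d\sum_{j=1}^d\mathcal L_j(\widehat{\boldsymbol\beta}_j)\le \mathrm{OPT}+\frac{C_g}{d},\qquad C_g=\max_j\big\{\mathcal L_j(\mathbf 0)-\min\mathcal L_j\big\}, \tag{1.2}
$$

where OPT is the value of (1.1).

The *statistical guarantee* (their Corollary 4.3) concerns independent samples from $N(\mathbf 0,\boldsymbol\Sigma)$ with bounded variances, whose graph respects the sets $\mathcal N_j$. Let $\boldsymbol\beta_j^*$ be the population regression coefficients, and suppose that $s=\sum_j\|\boldsymbol\beta_j^*\|_0\le K\le dd_0/2$. The guarantee is a feasible point that satisfies, with high probability,

$$
\frac1{dn}\sum_{j=1}^d\|\mathbb X_{\mathcal N_j}(\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j^*)\|_2^2\le C\Big(\frac{K\log d}{dn}+\frac{\log d}{d}\Big). \tag{1.3}
$$

No eigenvalue condition is needed.

Both guarantees rest on solving a subset selection problem at each vertex, and enumeration takes $2^{d_0}d$ least squares fits in total. In the sensor network of that paper, a vertex has 24 potential neighbors on average, so the exponential factor already dominates. This raises three questions. Can the base 2 be lowered? Can a massive number of vertices share the work? Is it cheaper to attain (1.3) than (1.2)?

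### 1.2 Main Contributions

Our first contribution answers the first two questions for (1.2), assuming the strong exponential time hypothesis (SETH). For every fixed rational $a>0$, time $(2^{d_0}d)^{1-\epsilon}$ is impossible on instances with $\log_2d\sim ad_0$. The proof rests on a result about a single regression. Under SETH, selecting $k=\lfloor\kappa p\rfloor$ of $p$ predictors cannot be done in time $\binom pk^{1-\epsilon}$, for any fixed rational $\kappa\in(0,1)$. This holds even if the residual may exceed its minimum by any fixed power of $p$.

Our second contribution concerns (1.3). For $n\ge\max(2d_0,C_0\log d)$, we attain this bound with $K$ nonzero coefficients and with exponential factor $(5/4+\epsilon)^{d_0}$. The gain comes from the *total* cardinality constraint, which pays for every edge twice. Conversely, under the exponential time hypothesis (ETH), the factor cannot be lowered to $2^{d_0/\operatorname{polylog}d_0}$, even with any constant multiple of $K$ nonzero coefficients. We do not determine the optimal base for (1.3).

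### 1.3 Relationship with Existing Literature

Sparse regression is NP-hard (Natarajan, 1995). It remains hard, under complexity assumptions, when the support may be enlarged (Arora et al., 1997; Foster et al., 2015; Lin et al., 2026). Har-Peled et al. (2018) give lower bounds from the $k$-SUM and affine degeneracy conjectures.

The closest work is Gupte and Vaikuntanathan (2021). They rule out improvements on brute force for least squares under conjectures about weighted cliques or closest lattice vectors. Their results under SETH concern other $\ell_p$ losses. We obtain the sharp exponent for least squares from SETH, with a polynomial gap. We know of no earlier SETH lower bound of $(2-\epsilon)^p$ for this problem.

For statistical guarantees, Zhang et al. (2014) prove hardness for polynomial-time sparse estimators under a fixed ill-conditioned design. Gupte et al. (2024) treat Gaussian designs under lattice assumptions. Our statistical lower bound is nearly exponential and applies to a full graphical model with a shared budget. It combines the label cover encoding of Arora et al. (1997) with the short PCPs of Bafna et al. (2024).

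We also borrow the following ideas.

* Vandermonde systems encode subset sums in Khachiyan (1995) and Cheng and Murray (2007).
* Enumerating the possible values of an arithmetic encoding appears in Williams (2018) and Chen (2018).
* Our estimator uses Maurey's sampling argument (Pisier, 1981) and approximate brute-force search, whose base at approximation ratio two is $5/4$ (Esmer et al., 2022).

**Notations.** We write $[m]=\{1,\dots,m\}$, and $H(\cdot)$ is the binary entropy in bits. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. An instance is *clustered* if the vertices split into groups of size $d_0+1$ and $\mathcal N_j$ is the rest of the group of $j$. Well-separated groups of points on a line have such neighborhoods.

**Paper Organization.** Section 2 gives the lower bounds for optimization. Section 3 describes the faster estimator. Section 4 proves its risk bound and states the statistical lower bound. The two constructions are in the appendices.

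## 2 The Complexity of the Optimization Guarantee

### 2.1 Satisfiability and Exponential Time Hypotheses

In all lower bounds, algorithms may be randomized and must succeed with probability $2/3$. We use the randomized forms of the hypotheses of Impagliazzo and Paturi (2001).

* **SETH.** For every $\epsilon>0$ there is $q$ such that satisfiability of $q$-CNF formulas with $N$ variables cannot be decided in time $\mathcal O(2^{(1-\epsilon)N})$.
* **ETH.** Satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

We also use the *sparsification lemma* (Impagliazzo et al., 2001; Impagliazzo and Paturi, 2001). For all $q$ and $\gamma>0$ there is $\Delta$ with the following property. In time $2^{\gamma N}\operatorname{poly}(N)$, a $q$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\gamma N}$ $q$-CNF formulas, in each of which every variable occurs in at most $\Delta$ clauses.

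### 2.2 Optimality of Exhaustive Search for One Vertex

The next lemma turns a formula into regression problems that have hardly more supports than the formula has assignments.

**Lemma 2.1.** Fix integers $q,\Delta\ge1$ and $t\ge2$, a rational $\kappa\in(0,1)$, and $\gamma>0$. For all large $N$ there are $p$, $k=\lfloor\kappa p\rfloor$ and $\nu=N^{-\mathcal O(1)}$, with

$$N\le pH(\kappa)\le(1+\gamma)N,$$

such that the following holds. Given a $q$-CNF formula on $N$ variables, each occurring in at most $\Delta$ clauses, we can compute in polynomial time a matrix $\mathbf A\in\mathbb Q^{(k+1+p)\times p}$ and a list $\mathcal Y$ of vectors with these properties, where $\zeta=N^{-t}$.

(i) For every $\mathbf y\in\mathcal Y$, some $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_0\le k+1$ has $\|\mathbf A\boldsymbol\beta-\mathbf y\|_2\le\zeta\nu$.

(ii) If the formula is satisfiable, then for some $\mathbf y\in\mathcal Y$ the same bound is attained with $\|\boldsymbol\beta\|_0\le k$.

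(iii) If $\mathbf y\in\mathcal Y$, $\|\boldsymbol\beta\|_0\le k$ and $\|\mathbf A\boldsymbol\beta-\mathbf y\|_2\le\nu$, then a satisfying assignment can be read from the support of $\boldsymbol\beta$ in polynomial time.

Moreover, the entries of $\mathbf A$ are $\mathcal O(1)$, $\|\mathbf y\|_2=\mathcal O(N)$, and $\nu$ and all entries have a fixed power of $N$ as a common denominator.

*Proof.* The construction is in Appendix A. □

The obstacle is that the loss is quadratic, while a clause involves $q$ variables and we cannot afford an extra predictor for each clause. We use the fact that the *fitted coefficients* depend on the support through a matrix inverse. Blocks of predictors act as multipliers whose values are set by the support. We connect them in a weak feedback loop, so that one fitted value becomes a power series in the feedback strength. A constant number of its coefficients decide whether every clause is satisfied. These are integers of size $\mathcal O(N)$, so we can list all the acceptable values.

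**Theorem 2.2.** Assume SETH, and fix a rational $\kappa\in(0,1)$, $\epsilon\in(0,1)$ and $c\ge0$. Consider inputs $(\mathbf A,\mathbf y)$ with $p$ predictors, at most $2p$ rows, and integer entries of magnitude at most $2^p$. Let $k=\lfloor\kappa p\rfloor$. No algorithm running in time $\mathcal O\big(\binom pk^{1-\epsilon}\big)$ finds, on every such input, a vector $\widehat{\boldsymbol\beta}$ with

$$
\|\widehat{\boldsymbol\beta}\|_0\le k,\qquad \|\mathbf A\widehat{\boldsymbol\beta}-\mathbf y\|_2\le p^c\min_{\|\boldsymbol\beta\|_0\le k}\|\mathbf A\boldsymbol\beta-\mathbf y\|_2 .
$$

In particular, taking $\kappa=1/2$ excludes time $\mathcal O((2-\epsilon)^p)$.

*Proof.* Suppose that such an algorithm exists. Given a $q$-CNF formula, sparsify it with $\gamma=\epsilon/4$. Apply Lemma 2.1 to each resulting formula with $t=\lceil c\rceil+2$, and clear denominators. For large $N$, the entries are at most $2^p$ and $p^c\zeta\le1$.

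Run the algorithm on every pair $(\mathbf A,\mathbf y)$, and test the assignment encoded by each returned support. By (ii) and (iii), we find a satisfying assignment with probability at least $2/3$ if one exists. The total time is

$$2^{\gamma N+(1-\epsilon)(1+\gamma)N}\operatorname{poly}(N)\le2^{(1-\epsilon/2)N}\operatorname{poly}(N).$$

Since $q$ is arbitrary, this contradicts SETH. □

**Remark 2.3.** Time $\mathcal O((2-\epsilon)^p)$ is also excluded for the penalized subproblem $\min\|\mathbf A\boldsymbol\beta-\mathbf y\|_2^2+\lambda\|\boldsymbol\beta\|_0$ solved by SPICA. Take $\lambda=\nu^2/(k+1)$. In case (ii) the minimum is less than $\nu^2$, so every minimizer satisfies the conditions in (iii).

### 2.3 No Saving from Massive Scale

Theorem 2.2 leaves open a running time close to $2^{d_0}+d$, in which the vertices share one search. It also does not account for the slack $C_g$ or for transfers of budget between vertices. The main theorem deals with all three.

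**Theorem 2.4.** Assume SETH, and fix a rational $a>0$ and $\epsilon>0$. Consider clustered instances of (1.1) with $2^{\lceil ad_0\rceil}$ clusters, $n=2d_0$, and integer entries of magnitude at most $2^{d_0}$. No algorithm running in time $\mathcal O\big((2^{d_0}d)^{1-\epsilon}\big)$ finds a feasible point satisfying (1.2) on every such instance.

*Proof.* Suppose that such an algorithm exists. We may assume $\epsilon\le1/(1+a)$, and we set $\gamma=\epsilon/4$.

Take a $q$-CNF formula on $N_0$ variables, and let $N=\lceil N_0/(1+a)\rceil$. Sparsify the formula, and fix all but $N$ variables in every possible way. This gives at most $2^{\gamma N_0+aN}$ formulas on $N$ variables. Apply Lemma 2.1 to each, with $\kappa=1/2$ and $t=2$.

For each resulting pair $(\mathbf A,\mathbf y)$, form a cluster with data matrix $[\mathbf y,\ \zeta^2\nu\mathbf A]$, padded with zero rows to $n=2p$. Thus $d_0=p$. We call the first vertex the response. The *loss* of a cluster is the sum of $n\mathcal L_j$ over its vertices, and its *count* is its number of nonzero coefficients. With zero coefficients, the vertices other than the response have total loss

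$$\zeta^4\nu^2\|\mathbf A\|_F^2\le\zeta^2\nu^2 .$$

Let $J=2^{\lceil ap\rceil}$ and $Q=\lceil N^4/\nu^2\rceil$. Make $Q$ copies of each cluster. Pack the clusters into batches of size $J$, keeping the copies together and filling unused places with further copies. There are at most $2^{\gamma N_0}\operatorname{poly}(N)$ batches. Run the algorithm on each batch with

$$K=(k+1)J-Q,$$

and test the assignment encoded by the support at every response. Clearing denominators multiplies both sides of (1.2) by the same number, so we analyze the rational data.

Suppose that the formula is satisfiable. Consider a batch containing $Q$ copies of a cluster as in (ii). Let $\ell_i$ be the least loss of cluster $i$ with count at most $k+1$, and let $\eta=2\zeta^2\nu^2$. By (i), $\ell_i\le\eta$ for every $i$. By (ii), the optimal total loss is at most

$$
\sum_i\ell_i+Q\eta. \tag{2.1}
$$

Now take a feasible point at which no response encodes a satisfying assignment. Let $J_-$ and $J_+$ be the numbers of clusters with count below and above $k+1$. Feasibility gives

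$$Q+J_+\le(k+1)J_- .$$

By (iii), each of the $J_-$ clusters has loss greater than $\nu^2$. The total loss is therefore at least

$$\sum_i\ell_i+J_-\nu^2-(J_-+J_+)\eta .$$

For large $N$ we have $k+1\le N$, and this total exceeds (2.1) by at least

$$
J_-\big\{\nu^2-(k+2)\eta\big\}\ge\frac{Q\nu^2}{2N}\ge\frac{N^3}2 .
$$

On the other hand, $nC_g\le\max_j\|\mathbb X_j\|_2^2=\mathcal O(N^2)$. Such a point thus violates (1.2). Hence we find a satisfying assignment with probability at least $2/3$.

Since $(1-\epsilon)(1+a)\ge a$, building and solving a batch takes time $2^{(1-\epsilon)(1+a)p}\operatorname{poly}(N)$. The total time is at most

$$2^{\{\gamma+(1-\epsilon)(1+\gamma)\}N_0}\operatorname{poly}(N_0)\le2^{(1-\epsilon/2)N_0}\operatorname{poly}(N_0)$$

for every $q$, which contradicts SETH. □

Taking $a$ small shows that, under SETH, (1.2) cannot be attained in time $(2-\epsilon)^{d_0}\operatorname{poly}(n,d)$ either. The instances in Theorem 2.4 have columns of unequal norms, as (1.1) permits. The problem in Theorem 2.2 is invariant under rescaling the predictors.

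## 3 A Faster Algorithm for the Statistical Guarantee

### 3.1 The Double Counting Phenomenon

Let $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$ and $\sigma_j^2=1/\Theta_{jj}$. An edge $\{i,j\}$ with partial correlation $\rho_{ij}$ contributes two coefficients to $s$:

$$\beta^*_{ji}=\rho_{ij}\,\sigma_j/\sigma_i,\qquad\beta^*_{ij}=\rho_{ij}\,\sigma_i/\sigma_j .$$

If $\rho_{ij}$ is above the noise level, a $t$-test finds the edge. Otherwise, one coefficient may still matter greatly for prediction, but the other has magnitude at most $|\rho_{ij}|$. We can discard most of these small coefficients and spend their budget elsewhere. It then suffices to find a set that contains the remaining coefficients and is almost twice as large. A random set does this far more often than it equals the exact support.

### 3.2 The Algorithm

**Algorithm 1** (input: $\mathbb X$, $\{\mathcal N_j\}$, $K\le dd_0$, and $\alpha\in(1,2)$)

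1. *Test.* Regress each $\mathbb X_j$ on all of $\mathbb X_{\mathcal N_j}$, and let $t_{ji}$ be the usual $t$-statistic of predictor $i$. With $\lambda=\sqrt{6\log d}$, set
$$F_j=\{i\in\mathcal N_j:\max(|t_{ji}|,|t_{ij}|)>2\lambda\}.$$
2. *Cover.* For each $j$ and each $w=0,\dots,d_0$, let $u=\min(\lfloor\alpha w\rfloor,d_0)$. Draw $\big\lceil2\binom{d_0}w\binom uw^{-1}\log d\big\rceil$ independent uniform $u$-subsets $U$ of $\mathcal N_j$. Fit least squares on each $F_j\cup U$. Keep the best fit for each value of $|F_j\cup U|$.
3. *Allocate.* Choose one kept fit per vertex so as to minimize the total loss, subject to total size at most $K$. Use the knapsack dynamic program of Fang, Liu and Wang (2015, Section 2.3). Return zero if no choice is feasible.

## 4 Theoretical Justification and Limits

### 4.1 Statistical Rate

**Theorem 4.1.** There is an absolute constant $C_0$, and for every $\epsilon>0$ there are $\alpha\in(1,2)$ and $C_\epsilon$, such that the following holds. Let the rows of $\mathbb X$ be independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, where $\boldsymbol\Sigma\succ0$, $\max_j\Sigma_{jj}\le\sigma^2$, and the graph respects $\{\mathcal N_j\}$. Suppose that $s\le K\le dd_0$ and $n\ge\max(2d_0,C_0\log d)$. Then Algorithm 1 uses

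$$\mathcal O\big((5/4+\epsilon)^{d_0}\,d\log d+ndd_0^2+d^2d_0^2\big)$$

arithmetic operations and returns at most $K$ nonzero coefficients. With probability $1-\mathcal O(d^{-1})$,

$$
\frac1{dn}\sum_{j=1}^d\|\mathbb X_{\mathcal N_j}(\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j^*)\|_2^2\le C_\epsilon\frac{\sigma^2K\log d}{dn}.
$$

*Proof.* **Running time.** By Stirling's formula, $\binom{\lfloor\alpha w\rfloor}w^{1/w}\to\alpha^\alpha/(\alpha-1)^{\alpha-1}$ as $w\to\infty$. This limit tends to 4 as $\alpha\uparrow2$. We can therefore fix $\alpha<2$ and $c,c_1>0$ such that $1+1/c<5/4+\epsilon$ and $\binom{\lfloor\alpha w\rfloor}w\ge c_1c^w$ for all $w$.

Since $\sum_w\binom{d_0}wc^{-w}=(1+1/c)^{d_0}$, Step 2 makes $\mathcal O(\{d_0+(1+1/c)^{d_0}\}\log d)$ fits per vertex. Each fit costs $\mathcal O(d_0^3)$ once the local Gram matrices are known. These matrices and Step 1 cost $\mathcal O(ndd_0^2)$, and Step 3 costs $\mathcal O(d^2d_0^2)$.

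**A good event.** The noise $\mathbf e_j=\mathbb X_j-\mathbb X_{\mathcal N_j}\boldsymbol\beta^*_j$ is $N(\mathbf 0,\sigma_j^2\mathbf I_n)$ and is independent of $\mathbb X_{\mathcal N_j}$. Let $b_{ji}$ and $\widehat\sigma_j^2$ be the coefficient estimates and the unbiased variance estimate in Step 1. Let $R_{ji}$ be the squared distance from $\mathbb X_i$ to the span of the other columns of $\mathbb X_{\mathcal N_j}$, so that $t_{ji}=b_{ji}R_{ji}^{1/2}/\widehat\sigma_j$. Normal regression theory gives

$$
\frac{(b_{ji}-\beta^*_{ji})R_{ji}^{1/2}}{\sigma_j}\sim N(0,1),\qquad
\frac{(n-d_0)\widehat\sigma_j^2}{\sigma_j^2}\sim\chi^2_{n-d_0},\qquad
\frac{R_{ji}}{v_{ji}}\sim\chi^2_{n-d_0+1},
$$

where $v_{ji}=\operatorname{Var}(X_i\mid X_{\mathcal N_j\setminus\{i\}})\ge\sigma_i^2$. For large $C_0$, union bounds show that with probability $1-\mathcal O(d^{-1})$, for all $j$ and $i\in\mathcal N_j$,

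$$
|b_{ji}-\beta_{ji}^*|R_{ji}^{1/2}\le\lambda\sigma_j,\quad
\tfrac12\le\frac{\widehat\sigma_j}{\sigma_j}\le2,\quad
R_{ji}\ge\frac{n\sigma_i^2}4,\quad
\|\mathbb X_i\|_2^2\le2n\sigma^2. \tag{4.1}
$$

Let $\mathbf P_T$ be the projection onto the span of the columns in $T$. Apply $\mathbb P(\chi_m^2>2m+3x)\le e^{-x}$ with $x=3m\log d$, and sum over the at most $d^{m+1}$ pairs $(j,T)$ with $|T|=m\ge1$. With probability $1-\mathcal O(d^{-1})$,

$$
\|\mathbf P_T\mathbf e_j\|_2^2\le12\sigma^2|T|\log d\quad\text{for all }j\text{ and }T\subset\mathcal N_j. \tag{4.2}
$$

We condition on data satisfying (4.1) and (4.2).

**A comparison point.** By (4.1), Step 1 selects only true edges. Let $W$ be the number of true edges that it misses, so that $\sum_j|F_j|+2W=s$. Order the ends of each missed edge so that $\sigma_j\le\sigma_i$. Then

$$
|\beta_{ji}^*|\le\frac{2\lambda\widehat\sigma_j+\lambda\sigma_j}{R_{ji}^{1/2}}\le\frac{10\lambda}{\sqrt n}.
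$$

Let $\gamma=1/\alpha-1/2$. Independently for each of these $W$ coefficients, multiply it by $1/\gamma$ with probability $\gamma$, and set it to zero otherwise. Leave all other coefficients unchanged. Call the result $\{\widetilde{\boldsymbol\beta}_j\}$, and put

$$\widetilde E^2=\sum_j\|\mathbb X_{\mathcal N_j}(\widetilde{\boldsymbol\beta}_j-\boldsymbol\beta_j^*)\|_2^2 .$$

The expected number of retained small coefficients is $\gamma W$. The perturbations are independent and centered, so $\mathbb E\widetilde E^2\le200W\sigma^2\lambda^2/\gamma$. Hence some outcome retains at most $2\gamma W$ of them and has

$$
\widetilde E^2\le400W\sigma^2\lambda^2/\gamma\le1200\,\sigma^2K\log d/\gamma. \tag{4.3}
$$

Fix such an outcome before Step 2 is run, and let $S_j=\operatorname{supp}(\widetilde{\boldsymbol\beta}_j)\setminus F_j$. Since $\alpha(1+2\gamma)=2$,

$$
\sum_j\big(|F_j|+\alpha|S_j|\big)\le\sum_j|F_j|+\alpha(1+2\gamma)W=s\le K. \tag{4.4}
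$$

**The risk bound.** A uniform $u$-subset of $\mathcal N_j$ contains a given $w$-subset with probability $\binom uw/\binom{d_0}w$. Thus, with probability at least $1-d^{-1}$, every $S_j$ is contained in a set drawn for $w=|S_j|$. By (4.4), these sets give a feasible choice in Step 3. The output therefore has total loss at most that of $\{\widetilde{\boldsymbol\beta}_j\}$.

Define $\widehat E$ in the same way as $\widetilde E$. The vectors $\widehat{\boldsymbol\beta}_j-\widetilde{\boldsymbol\beta}_j$ have at most $2K$ nonzero entries in total. Expanding the losses and using (4.2) with the Cauchy–Schwarz inequality, we get

$$
\widehat E^2-\widetilde E^2\le2\sum_j\mathbf e_j^T\mathbb X_{\mathcal N_j}(\widehat{\boldsymbol\beta}_j-\widetilde{\boldsymbol\beta}_j)\le2\sqrt{24\sigma^2K\log d}\,(\widehat E+\widetilde E).
$$

So $\widehat E\le\widetilde E+2\sqrt{24\sigma^2K\log d}$, and (4.3) completes the proof. □

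### 4.2 A Nearly Exponential Lower Bound

Theorem 2.4 concerns worst-case data. The next result applies to algorithms that only need to work on samples from the model. We assume that the algorithm receives the data rounded to a number of binary places given by a fixed polynomial in $n$ and $d$.

**Theorem 4.2.** Assume ETH. For every $\rho\ge1$ there is $B$ such that, for every constant $C$, no algorithm running in time

$$2^{d_0/(\log d_0)^B}\operatorname{poly}(n,d)$$

has the following property. For every clustered Gaussian model with $\max_j\Sigma_{jj}\le2$, every $K$ with $s\le K\le dd_0/2$, and every $n\ge\max(2d_0,C_0\log d)$, it returns with probability at least $2/3$ an estimator that has at most $\rho K$ nonzero coefficients and satisfies (1.3).

*Proof.* The reduction is in Appendix B. □

## 5 Conclusion

Under SETH, the cost $2^{d_0}d$ of the optimization guarantee (1.2) cannot be reduced by a fixed power, and neither can the cost of exhaustive search in best subset regression at a fixed support density. With $n\gtrsim d_0+\log d$ Gaussian samples, the statistical guarantee (1.3) can be attained with base $5/4+\epsilon$. Under ETH, its cost remains nearly exponential in $d_0$. Whether $5/4$ is optimal remains open.

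## Appendix

## A Proof of Lemma 2.1

Implied constants in this appendix depend only on $q,\Delta,t,\kappa$ and $\gamma$. We may assume that the formula has no empty clause, since otherwise we can take $\mathcal Y=\emptyset$.

### A.1 Encoding the Clauses in a Power Series

Choose a constant $B$ such that $h=\kappa B\ge2$ is an integer and $b=\lfloor\log_2\binom Bh\rfloor$ satisfies $BH(\kappa)\le(1+\gamma/2)b$. This is possible because $\binom Bh\ge2^{BH(\kappa)}/(B+1)$. Split the variables into $M=\lceil N/b\rceil$ blocks of at most $b$ variables, and set

$$p=BM+1,\qquad k=hM.$$

Then $k=\lfloor\kappa p\rfloor$, and $N\le pH(\kappa)\le(1+\gamma)N$ for large $N$.

For each block, fix a map from the $h$-subsets of $[B]$ onto the assignments of that block. A choice of $h$-subsets $T_1,\dots,T_M$ then gives an assignment of all variables. We identify this choice with the *configuration* $\mathbf x$ defined by

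$$x_i=\sum_{s\in T_i}2^s,\qquad 0<x_i<\Lambda:=2^{B+1}.$$

The *scope* of a clause $C$ is the list $i_1<i_2<\cdots$ of the at most $q$ blocks that it meets. Put

$$\tau_C(\mathbf x)=\sum_a\Lambda^{a-1}x_{i_a}\in[\Lambda^q].$$

This integer determines the sets $T_{i_a}$. Hence there is a set $\mathcal A_C\subset[\Lambda^q]$ such that $\mathbf x$ satisfies $C$ exactly when $\tau_C(\mathbf x)\in\mathcal A_C$.

The scope of a clause meets fewer than $qb\Delta$ other scopes. Color the clauses greedily, and refine the coloring according to $\mathcal A_C$. We obtain $\chi=qb\Delta\,2^{\Lambda^q}$ classes, some possibly empty. Clauses of color $c$ have disjoint scopes and share one set $\mathcal A_c$.

For each $c\in[\chi]$, define an $M\times M$ matrix $\mathbf G_c$. Its $(i,i')$ entry is $\Lambda^{a-1}$ if $i$ and $i'$ lie in the scope of one clause of color $c$ and $i'$ is the $a$-th element of that scope. The case $i=i'$ is included. All other entries are zero. Let

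$$L=2\Lambda^q+1,\qquad w_c=(L+1)^{\chi+1}+(L+1)^c,\qquad R=Lw_\chi .$$

These are all constants. With $\mathbf D=\operatorname{diag}(\mathbf x)$, define

$$
\mathbf G(z)=\sum_{c=1}^\chi z^{w_c}\mathbf G_c,\qquad
F_{\mathbf x}(z)=\mathbf x^T\{\mathbf I-\mathbf G(z)\mathbf D\}^{-1}\mathbf 1=\sum_{r\ge0}f_r(\mathbf x)z^r .
$$

For $0\le z\le z_0:=1/(2\chi\Lambda^q)$, we have $\|\mathbf G(z)\mathbf D\|_\infty\le1/2$, and so $F_{\mathbf x}(z)\le2\Lambda M$. The Neumann series shows that the $f_r(\mathbf x)$ are nonnegative integers. Therefore

$$
0\le f_r(\mathbf x)\le2\Lambda Mz_0^{-r}. \tag{A.1}
$$

Finally, define integers $p_{cl}$ by

$$P_c(\tau)=\tau\prod_{\tau'\in\mathcal A_c}(\tau-\tau')^2=\sum_{l=1}^Lp_{cl}\tau^l .$$

**Lemma A.1.** A configuration $\mathbf x$ satisfies the formula if and only if

$$
\sum_{l=1}^Lp_{cl}\,f_{lw_c}(\mathbf x)=0\quad\text{for all }c\in[\chi]. \tag{A.2}
$$

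*Proof.* The Neumann series gives

$$
F_{\mathbf x}(z)=\sum_{m\ge0}\ \sum_{c_1,\dots,c_m}z^{w_{c_1}+\dots+w_{c_m}}\ \mathbf x^T\mathbf G_{c_1}\mathbf D\cdots\mathbf G_{c_m}\mathbf D\mathbf 1 .
$$

Suppose that $w_{c_1}+\dots+w_{c_m}=lw_c$ with $l\in[L]$, and write $V=(L+1)^{\chi+1}$. A sum of $m\le L$ exponents lies in $[mV,(m+1)V)$, and a sum of more than $L$ exponents is at least $(L+1)V$. Hence $m=l$. Subtracting $lV$ and comparing digits in base $L+1$ gives $c_1=\dots=c_m=c$. Thus

$$f_{lw_c}(\mathbf x)=\mathbf x^T(\mathbf G_c\mathbf D)^l\mathbf 1 .$$

The scopes of color $c$ are disjoint. So the vector $(\mathbf G_c\mathbf D)^l\mathbf 1$ equals $\tau_C(\mathbf x)^l$ on the scope of each such clause $C$, and vanishes elsewhere. The left side of (A.2) is therefore

$$
\sum_{C\text{ of color }c}\Big(\sum_{i\in\operatorname{scope}(C)}x_i\Big)P_c\big(\tau_C(\mathbf x)\big).
$$

Each term is nonnegative, and it is zero exactly when its clause is satisfied. □

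From now on, fix

$$z=\zeta^3,\qquad\nu=\zeta z^R,\qquad\mathbf G=\mathbf G(z).$$

Note that $M\zeta\to0$. Call an integer vector $\boldsymbol\varphi=(\varphi_0,\dots,\varphi_R)$ *acceptable* if its entries lie in $[0,2\Lambda Mz_0^{-R}]$ and it satisfies (A.2) with $\varphi_r$ in place of $f_r(\mathbf x)$. There are $\mathcal O(M^{R+1})$ acceptable vectors, and we can list them in polynomial time. Put

$$y_{\boldsymbol\varphi}=\sum_{r=0}^R\varphi_rz^r=\mathcal O(M).$$

If $\boldsymbol\varphi=(f_0(\mathbf x),\dots,f_R(\mathbf x))$, then (A.1) gives

$$
|F_{\mathbf x}(z)-y_{\boldsymbol\varphi}|=\mathcal O(Mz^{R+1}). \tag{A.3}
$$

Otherwise, let $r\le R$ be the first index at which the two vectors differ. For large $N$, integrality and (A.1) give

$$
|F_{\mathbf x}(z)-y_{\boldsymbol\varphi}|\ge z^r-\mathcal O(Mz^{r+1})\ge z^R/2. \tag{A.4}
$$

### A.2 The Regression Problem

The $p$ unknowns are $\beta_0$ and $\beta_{is}$, for $i\in[M]$ and $s\in[B]$. Define the linear forms

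$$\mu_{il}=\sum_{s=1}^B2^{sl}\beta_{is},\qquad u_i=\mu_{i,h-1},\qquad v_i=\mu_{ih}.$$

For each acceptable $\boldsymbol\varphi$, let $\mathbf A\boldsymbol\beta=\mathbf y$ be the system

$$
\begin{aligned}
\mu_{il}&=0\quad(i\in[M],\ 0\le l\le h-2), &&\text{(A.5)}\\
\mathbf u-\mathbf G\mathbf v&=\mathbf 1, &&\text{(A.6)}\\
\beta_0+\mathbf 1^T\mathbf v&=y_{\boldsymbol\varphi}, &&\text{(A.7)}\\
z^{R+1}\boldsymbol\beta&=\mathbf 0. &&\text{(A.8)}
\end{aligned}
$$

There are $k+1+p$ rows, and only $\mathbf y$ depends on $\boldsymbol\varphi$. The list $\mathcal Y$ consists of these right-hand sides. The claims about magnitudes and denominators follow from the definitions.

Suppose that block $i$ is supported on an $h$-set $T_i$. Then

$$\sum_s\beta_{is}\prod_{s'\in T_i}(2^s-2^{s'})=0 .$$

Expanding the product in powers of $2^s$ gives

$$
v_i=x_iu_i+\mathcal O\Big(\max_{l\le h-2}|\mu_{il}|\Big). \tag{A.9}
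$$

Thus, when (A.5) holds, the block multiplies $u_i$ by the number $x_i$ that encodes its support.

**Proof of (i) and (ii).** Take any configuration $\mathbf x$, and let $\mathbf u^0=(\mathbf I-\mathbf G\mathbf D)^{-1}\mathbf 1$, so that $\|\mathbf u^0\|_\infty\le2$. On each $T_i$, solve the nonsingular Vandermonde system

$$(\mu_{i0},\dots,\mu_{i,h-1})=(0,\dots,0,u_i^0),$$

and set the other coefficients of the block to zero. All these coefficients are $\mathcal O(1)$. By (A.9), $\mathbf v=\mathbf D\mathbf u^0$. Hence (A.5) and (A.6) hold exactly, and $\mathbf 1^T\mathbf v=F_{\mathbf x}(z)$.

For (i), set $\beta_0=y_{\boldsymbol\varphi}-F_{\mathbf x}(z)=\mathcal O(M)$. Only (A.8) then has a nonzero residual.

For (ii), take a satisfying $\mathbf x$ and set $\beta_0=0$. The vector $\boldsymbol\varphi=(f_r(\mathbf x))_{r\le R}$ is acceptable by (A.1) and Lemma A.1, and (A.3) bounds the residual in (A.7).

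In both cases the residual norm is $\mathcal O(Mz^{R+1})=\mathcal O(M\zeta^2\nu)$, which is at most $\zeta\nu$ for large $N$.

**Proof of (iii).** Every equation holds with error at most $\nu$. From (A.8) we get $\|\boldsymbol\beta\|_\infty\le\nu/z^{R+1}=\zeta^{-2}$. Since $\|\mathbf G\|_\infty=\mathcal O(\zeta^3)$, it follows that $\|\mathbf G\mathbf v\|_\infty=\mathcal O(\zeta)$. Then (A.6) gives $u_i=1+\mathcal O(\zeta)$ for all $i$.

Suppose that a block had at most $h-1$ nonzero coefficients. The $h-1$ Vandermonde rows in (A.5) would force these coefficients, and hence $u_i$, to be $\mathcal O(\nu)$. This is impossible for large $N$. Since $\|\boldsymbol\beta\|_0\le hM$, each block has exactly $h$ nonzero coefficients and $\beta_0=0$. The support thus defines a configuration $\mathbf x$.

By (A.9), $\|\mathbf v-\mathbf D\mathbf u\|_\infty=\mathcal O(\nu)$. By (A.6), $\|(\mathbf I-\mathbf G\mathbf D)\mathbf u-\mathbf 1\|_\infty=\mathcal O(\nu)$. The inverse of $\mathbf I-\mathbf G\mathbf D$ has norm at most 2, so

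$$\mathbf 1^T\mathbf v=F_{\mathbf x}(z)+\mathcal O(M\nu).$$

Now (A.7) gives, for large $N$,

$$|F_{\mathbf x}(z)-y_{\boldsymbol\varphi}|=\mathcal O(M\zeta z^R)<z^R/2 .$$

By (A.4), $(f_r(\mathbf x))_{r\le R}=\boldsymbol\varphi$. Since $\boldsymbol\varphi$ is acceptable, Lemma A.1 shows that $\mathbf x$ satisfies the formula. □

## B Proof of Theorem 4.2

A *label cover* instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, an alphabet for each side, and a map $\pi_e$ from the left alphabet to the right alphabet for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

**Theorem B.1** (Bafna et al., 2024). For every $\delta_0>0$ there are constants $g$ and $B_0$ and a polynomial-time reduction with the following property. It maps a 3-CNF formula with $N$ clauses to a label cover instance with at most $N(\log N)^{B_0}$ edges and alphabets of size at most $g$. The value is 1 if the formula is satisfiable, and at most $\delta_0$ otherwise.

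Apply this theorem with $\delta_0=1/(100\rho)$, and set $B=B_0+1$.

### B.1 A Sparse Linear System

Following Arora et al. (1997), introduce unknowns $x_{ua}$, $x_{vb}$ and $x_{ea}$, where $a$ and $b$ range over the left and right labels. For every $v\in V$ and every $e=(u,v)$, impose

$$
\sum_bx_{vb}=1,\qquad x_{ea}=x_{ua}\ \text{ for all }a,\qquad\sum_{a:\pi_e(a)=b}x_{ea}=x_{vb}\ \text{ for all }b.
$$

Write this system as $\mathbf A\mathbf x=\mathbf c$, where $\mathbf A\in\{0,\pm1\}^{m\times p}$ and $\mathbf c\in\{0,1\}^m$. With $k=3|E|$, we have $m\le gk$ and $k/3\le p\le gk$. If the formula is satisfiable, the indicators of a satisfying labeling give a solution $\mathbf x^*\in\{0,1\}^p$ with $\|\mathbf x^*\|_0\le k$.

**Lemma B.2.** Let $\vartheta=1/(5g^2)$. If $\|\mathbf x\|_0\le6\rho k$ and $\|\mathbf A\mathbf x-\mathbf c\|_\infty\le\vartheta$, then the formula is satisfiable.

*Proof.* Give each $v$ a label $b_v$ with $x_{vb_v}\ge(1-\vartheta)/g$, and let $L_u=\{a:|x_{ua}|>\vartheta\}$. For an edge $e=(u,v)$,

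$$\sum_{a:\pi_e(a)=b_v}x_{ea}\ge\frac{1-\vartheta}g-\vartheta\ge\frac3{5g}.$$

So some $a$ with $\pi_e(a)=b_v$ has $x_{ea}\ge3\vartheta$, and this $a$ belongs to $L_u$. Moreover, $x_{ea}\ne0$ for every $a\in L_u$.

At least half of the edges have at most $36\rho$ nonzero unknowns $x_{ea}$. A uniform label from $L_u$ satisfies each such edge with probability at least $1/(36\rho)$. The value is therefore at least $1/(72\rho)>\delta_0$. □

### B.2 The Graphical Model

Set

$$r=18gp,\qquad n=J=N^5,\qquad\delta=N^{-7},\qquad K=3rkJ.$$

We use $J$ independent clusters of size $p+r$, so that $d_0=p+r-1$ and $d=J(p+r)$. Each of $m,p,r,k$ is $\mathcal O(N(\log N)^{B_0})$.

Suppose first that the formula is satisfiable. Let $\mathbf Z\in\mathbb R^m$, $\mathbf W\in\mathbb R^p$ and $\boldsymbol\xi\in\mathbb R^r$ be independent standard Gaussian vectors. A cluster consists of $p$ design variables and $r$ responses,

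$$
\mathbf X=m^{-1}\mathbf A^T\mathbf Z+\delta\mathbf W,\qquad Y_l=\mathbf x^{*T}\mathbf X+\xi_l\quad(l\in[r]). \tag{B.1}
$$

This Gaussian law is nonsingular, and its variances are at most 2 for large $N$. The regression of $Y_l$ on all other variables has coefficients $\mathbf x^*$ on $\mathbf X$ and zero on the other responses. Hence

$$s\le J(p^2+2rk)\le K,\qquad 2K\le18rpJ\le r^2J\le dd_0 .$$

The model thus meets the conditions of Theorem 4.2 for large $N$.

The reduction does not know $\mathbf x^*$. It generates $\mathbf X$ as in (B.1), and uses the responses

$$Y_l'=m^{-1}\mathbf c^T\mathbf Z+\xi_l .$$

Since $\mathbf A\mathbf x^*=\mathbf c$, we have $Y_l-Y_l'=\delta\,\mathbf x^{*T}\mathbf W$. Conditioning on all copies of $(\mathbf Z,\mathbf W)$ bounds the Kullback–Leibler divergence between the two data matrices by

$$nJr\delta^2k/2=o(1).$$

By Pinsker's inequality, their total variation distance is $o(1)$. Each entry has a density bounded by $1/\delta$. The rounded data can therefore be generated in polynomial time, with a further total variation error of $o(1)$, by approximating the Gaussian variables to sufficiently many bits.

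### B.3 The Reduction

Suppose that an algorithm with the property in Theorem 4.2 exists. Run it on the generated data for its allotted time. Accept if, at some response, the vector of fitted coefficients on the design variables satisfies the conditions of Lemma B.2. By that lemma, we never accept an unsatisfiable formula.

For a satisfiable formula, we may analyze the data (B.1) at a cost of $o(1)$ in probability. The smallest singular value of an $n\times(d_0+1)$ standard Gaussian matrix is below $\sqrt n-\sqrt{d_0+1}-x$ with probability at most $e^{-x^2/2}$. Take $x=\sqrt n/10$. With probability $1-o(1)$, every cluster then has sample second-moment matrix at least half its covariance matrix.

Assume that this event holds and that the algorithm succeeds. There are at most $\rho K=3\rho k\cdot rJ$ nonzero coefficients. Hence at least $rJ/2\ge d/4$ responses have at most $6\rho k$ nonzero coefficients. By (1.3), one of them has squared population prediction error

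$$e^2\le8C\Big(\frac{3k}n+\frac1d\Big)\log d\le N^{-4+o(1)} .$$

Let $\mathbf x$ be its coefficients on the design variables. Let $\mathbf h$ be its coefficients on the other responses, and put $S=\mathbf 1^T\mathbf h$. Then

$$
e^2=\operatorname{Var}\Big[\{\mathbf x-(1-S)\mathbf x^*\}^T\mathbf X+\sum_lh_l\xi_l\Big]\ge m^{-2}\|\mathbf A\mathbf x-(1-S)\mathbf c\|_2^2+\|\mathbf h\|_2^2 .
$$

It follows that $|S|\le\sqrt r\,e$ and

$$\|\mathbf A\mathbf x-\mathbf c\|_2\le(m+\sqrt{rm})\,e=o(1).$$

We therefore accept with probability at least $2/3-o(1)$, and one repetition raises this above $2/3$.

Finally, $d_0=\mathcal O(N(\log N)^{B_0})$, and $n$ and $d$ are polynomial in $N$. The whole procedure takes time $2^{\mathcal O(N/\log N)}$, which contradicts ETH. □

## References

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* **54** 317–331.

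Bafna, M., Minzer, D. and Vyas, N. (2024). Quasi-linear size PCPs with small soundness from HDX. With an appendix by Z. Yun. *arXiv:2407.12762*.

Chen, L. (2018). On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*.

Cheng, Q. and Murray, E. (2007). On deciding deep holes of Reed–Solomon codes. In *TAMC*.

Esmer, B. C., Kulik, A., Marx, D., Neuen, D. and Sharma, R. (2022). Faster exponential-time approximation algorithms using approximate monotone local search. In *ESA*.

Fang, E. X., Liu, H. and Wang, M. (2015). Blessing of massive scale: Spatial graphical model estimation with a total cardinality constraint. Preprint, whose numbering we follow. Published version: *Math. Program.* **176** (2019) 175–205.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. In *COLT*.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. In *TCC*.

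Gupte, A. and Vaikuntanathan, V. (2021). The fine-grained hardness of sparse linear regression. *arXiv:2106.03131*.

Har-Peled, S., Indyk, P. and Mahabadi, S. (2018). Approximate sparse linear regression. In *ICALP*.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** 367–375.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

Khachiyan, L. (1995). On the complexity of approximating extremal determinants in matrices. *J. Complexity* **11** 138–153.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. *arXiv:2608.02588*.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24** 227–234.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

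Williams, R. (2018). On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In *SODA*.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*.
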